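# HOW FAR CAN ZERO-MEAN REWARD NOISE EXPLORE? A SHARP LIMIT FOR TABULAR SOFTMAX POLICY GRADIENT ON THE COMBINATION LOCK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Thompson Sampling version of *Litee* explores by adding zero-mean Gaussian noise to rewards, with a variance computed from the critic's embedding. We determine how much such noise can achieve for tabular softmax policy gradient with Monte Carlo returns, on the two-action combination lock of depth $H$. Allow any adaptive, conditionally symmetric noise of size polynomial in $H$ and the number of episodes. Without a baseline or regularizer, the best probability of finding the reward in $\exp(cH\log\log H/\log H)$ episodes converges to $e^{-1/c}$. The limit is attained by Gaussian noise whose covariance across steps is chosen after each episode. Noise can therefore beat every exponential rate on the lock, but only barely. A critic used as a bounded baseline changes the lower bound by at most a constant factor in the exponent. Two further constructions open the lock in polynomially many episodes. One combines independent Gaussian noise with a small entropy term, although neither suffices alone. The other uses no noise, only a baseline of size $H\log^2H$.

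## 1 INTRODUCTION

An agent in a sparse-reward task must reach the reward once before it can learn from it. Optimistic bonuses guide it there by changing the objective. Randomized value functions guide it by perturbing the data and then planning on the result [2; 3].

*Litee* [1] offers a lighter alternative. Its general-purpose version (Algorithm 2 of [1]) computes a novelty score $b=\phi^{\mathsf T}\boldsymbol A^{-1}\phi$ from the critic's embedding. In Thompson Sampling mode, it adds a multiple of an $N(0,b)$ variable to the reward and passes the episode to any base learner. The main sparse-reward experiments of [1] use this mode with the policy gradient method IMPALA [4]. The regret theorem of [1] concerns a value-based algorithm, although its introduction claims a guarantee for every base learner.

For an unbiased policy gradient, this noise leaves the expected update unchanged. That does not make it useless. A rule can add noise while the policy is poor and stop once the policy has improved. It can also move many states together, so that they share one risk of failure. A limit on what better embeddings could achieve must account for all such rules.

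We solve this control problem asymptotically for tabular softmax policy gradient with Monte Carlo returns on the two-action combination lock. There are three contributions.

1. **A lower bound.** Without a regularizer, symmetric noise of polynomial size and a bounded baseline need $\exp(\Omega(H\log\log H/\log H))$ episodes to find the reward with constant probability. This holds even if the noise rule knows the solution.
2. **A matching construction.** Gaussian noise, correlated across steps and chosen after the episode, attains the bound for zero baseline, including its constant and the limiting success probability.
3. **Two ways past the bound.** Polynomially many episodes suffice with independent Gaussian noise and a small entropy term, or with a large baseline alone.

## 2 RELATED WORK

**Randomized exploration.** Gaussian reward perturbations give provably efficient exploration when a value function is refitted to freshly perturbed data [2; 3]. One-time zero-mean perturbations of the reward are proposed in [1] and by Ma et al. [5]. Policy gradient methods with polynomial exploration guarantees, such as PC-PG [6], use positive bonuses. Viteri et al. [7] study when maximizing an intrinsic reward leads to exploration. In our setting the intrinsic reward has mean zero under every policy.

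**Lower bounds for policy gradient.** Undirected exploration has long been known to take exponential time [8]. Agarwal et al. [9] exhibit exponentially small gradients on a chain, and Li et al. [10] prove exponential lower bounds for softmax policy gradient with exact gradients. These results do not cover adaptively injected noise, which can move the policy a long way even when the true gradient is negligible. Indeed, Theorem 4.3 shows that the usual $2^{\Omega(H)}$ bound for the lock fails once such noise is allowed.

**Noise in unbiased updates.** The closest work is by Chung et al. [11] and Mei et al. [12], who show that baselines affect convergence without changing the expected gradient. Lattimore [13; 14] analyzes stochastic softmax policy gradient in bandits by diffusion and martingale methods. We know of no earlier result that optimizes over the noise and determines the resulting dependence on the horizon.

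**Gambling and ratchets.** Bounding all strategies by one supermartingale is the method of Dubins and Savage [15]. Our contribution is the potential function suited to this problem. The entropy construction borrows the idea of transport by state-dependent noise [16] and resembles Parrondo's paradox [17].

Table 1: Episodes to open the lock with constant probability under tabular softmax policy gradient. Ingredients not listed are absent.

| Ingredients | Episodes | Source |
|---|---|---|
| None, or entropy alone | $\Theta(2^H)$ | The policy stays uniform |
| Best symmetric noise of polynomial size | $\exp(\Theta(H\log\log H/\log H))$ | Theorems 4.2, 4.3 |
| Independent Gaussian noise and entropy weight $H^{-2}$ | $O(H^{7/2})$ | Theorem 4.4(a) |
| Baseline of size $H\log^2H$ | $O(H^6)$ | Theorem 4.4(b) |

## 3 METHODOLOGY

Logarithms are natural, $[H]=\{1,\dots,H\}$, and bold letters denote vectors or matrices. For $z\in\mathbb R$, let

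$$p(z)=\frac1{1+e^{-z}},\qquad q(z)=1-p(z),\qquad \ell(z)=-\log p(z).$$

### 3.1 PRELIMINARY

The *combination lock* has layers $1,\dots,H$ and a sink. Each episode starts at layer 1 and lasts $H$ steps. At each layer, one of two actions is correct and advances the agent, while the other leads to the sink. The correct action at layer $H$ *opens* the lock and pays reward 1. All other rewards are zero.

A tabular softmax policy plays correctly at layer $h$ with probability $p(z_h)$, where $z_h$ is the difference of the two logits. Initially $\boldsymbol z=\boldsymbol 0$. We call $\ell(z_h)$ the *cost* of layer $h$. The probability of passing the first $j$ layers is $\exp(-\sum_{h\le j}\ell(z_h))$.

Let $\psi_h=q(z_h)$ if the episode plays correctly at layer $h$, let $\psi_h=-p(z_h)$ if it plays incorrectly there, and let $\psi_h=0$ if it does not reach that layer. REINFORCE [18] with step size $\eta$, reward noise $\xi_t$ and critic baseline $V$ performs the update

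$$z_h\leftarrow z_h+2\eta\Big(\sum_{t\ge h}(r_t+\xi_t)-V(s_h)\Big)\psi_h. \tag{1}$$

Our lower bound covers a larger class of updates, run for $M$ episodes.

**Definition 3.1.** *Fair updates. An update rule is $\kappa$-fair if, in every episode,*

$$z_h\leftarrow z_h+(R_h+X_h+Y_h)\psi_h\qquad(h\in[H]), \tag{2}$$

*where:*

- *$R_h=0$ unless the episode opens the lock;*
- *$|X_h|\le\kappa$, and $X_h\psi_h$ has mean zero given the past;*
- *$\boldsymbol Y$ and $-\boldsymbol Y$ have the same law given the past, the current trajectory and $\boldsymbol X$;*
- *$\mathbb E|Y_h|\le(MH)^{10}$.*

The rule may depend on the whole history and on the correct actions.

Equation 1 with the Thompson Sampling noise of *Litee* has this form, with $X_h=-2\eta V(s_h)$ and $Y_h=2\eta\sum_{t\ge h}\xi_t$. Given the trajectory, $\boldsymbol Y$ is a centered Gaussian vector. Suppose the embeddings have norm at most 1, the ridge parameter is $\lambda$, and the exploration coefficient is $\alpha$. Then the update is $\kappa$-fair whenever

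$$2\eta|V|\le\kappa\qquad\text{and}\qquad 2\eta\alpha\sqrt{H/\lambda}\le(MH)^{10}.$$

The embedding may have any dimension and may be trained in any way, including by the inverse dynamics loss of *Litee+*.

Our constructions use Equation 1 with $\eta=1/2$. They depend on $\boldsymbol z$ but need no advance knowledge of the solution. An unvisited layer has $z_h=0$, and one visit reveals its correct action. Each construction is switched off after the first opening.

### 3.2 AN OPTIMAL GAUSSIAN NOISE RULE

Algorithm 1 waits for an episode that passes a long prefix of the lock. It then moves that prefix with a single Gaussian variable. Define

$$L_0=\log M-16\log H,\qquad D=\frac{L_0}{\sqrt{\log L_0}},\qquad J(z)=\int_{-D}^z\frac{dt}{\ell(t)},\qquad v(z)=\ell(z)J(z). \tag{3}$$

---

**Algorithm 1** One episode of correlated Gaussian reward noise, with $V=0$.

---

1. If $\sum_h\ell(z_h)\le L_0$ or $\min_hz_h<1-D$, run the episode without noise and skip the remaining lines.
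2. Let $j$ be the largest index with $\sum_{h\le j}\ell(z_h)\le L_0$. Set $S=\{h\le j:z_h\le\log H\}$.
3. Run the episode. Set $Y_1=\dots=Y_{H+1}=0$.
4. If it passed layer $j$, draw $\zeta\sim N(0,H^{-12})$ and set $Y_h=\zeta v(z_h)/q(z_h)$ for $h\in S$.
5. Apply Equation 1 with $\xi_h=Y_h-Y_{h+1}$.

---

We call a draw in Line 4 a *kick*. It adds $\zeta v(z_h)$ to $z_h$ for every $h\in S$.

### 3.3 TWO RATCHETS

Both ratchets run in stages $k=1,\dots,H$. Stage $k$ ends when $z_k\ge\bar z:=2\log H$. After stage $H$, the noise and the baseline are zero.

**Entropy ratchet.** Set $V=0$. At every visited layer, add the entropy gradient $-\tau z_hp(z_h)q(z_h)$ to Equation 1. During stage $k$, if the episode reaches layer $k$ and $z_k\ge-1$, draw $\xi_k\sim N(0,1/\log^2H)$. All other noise is zero. As in *Litee*, the draws are fresh and their variances are known when they are made.

**Baseline ratchet.** Use no noise and no entropy term, and let $\kappa=H\log^2H$. During stage $k$, the baseline at layer $k$ is 1 if $z_k>-\log\kappa$, and $\kappa$ otherwise. It is zero elsewhere.

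## 4 THEORETICAL ANALYSIS

**Definition 4.1.** *Opening probability. $P_M$ is the probability that at least one of the first $M$ episodes opens the lock.*

The optimal return is 1, so the expected cumulative regret is at least $M(1-P_M)$. The proofs of the following results are in Appendix A.

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ there is $H_0$ with the following property. Let $H\ge H_0$, $M\ge1$ and $0\le\kappa\le H$, and put $K=(1+\kappa)\log(MH^2)$. Every $\kappa$-fair rule on the lock satisfies*

$$P_M\le(1+\varepsilon)\exp\Big(-(1-\varepsilon)\frac{H\log\log K}{K\log K}\Big)+\frac4H. \tag{4}$$

For bounded $\kappa$, the expected regret is therefore $(1-o(1))M$ whenever $\log M=o(H\log\log H/\log H)$. The lock has an exact one-hot embedding of dimension $d=O(H)$. Hence Thompson Sampling *Litee* with this base learner has no regret bound of the form $\mathrm{poly}(H,d)M^{1-\gamma}$, for any fixed $\gamma>0$.

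**Theorem 4.3.** *Fix $c>0$ and let $M=\lceil\exp(cH\log\log H/\log H)\rceil$. For large $H$, Algorithm 1 is $0$-fair, each $\xi_h$ has conditional variance at most 1, and $P_M\ge e^{-1/c}-o(1)$. Consequently,*

$$\lim_{H\to\infty}\ \sup_{0\text{-fair rules}}P_M=e^{-1/c}. \tag{5}$$

An informal calculation explains the rate. With $L\approx\log M$, an episode can only pass a prefix of cost about $L$, and a logit far below $-L$ never recovers. The function $\exp(-\sum_hf(z_h))$ is concave in the directions supported on such a prefix if $f''\ge L(f')^2/\ell$. Equality gives $-1/f'(z)\approx L(\log L+e^z)$ for $z\ge0$. Integrating yields $f(0)\approx\log\log L/(L\log L)$.

**Theorem 4.4.** *As $H\to\infty$, each of the following holds on the lock with probability $1-o(1)$.*

*(a) For $0<\tau\le H^{-2}$, the entropy ratchet opens the lock within $H^{3/2}/\tau$ episodes.*

*(b) The baseline ratchet, which is $(H\log^2H)$-fair, opens the lock within $H^6$ episodes.*

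Part (a) shows that Theorem 4.2 cannot extend to entropy-regularized updates. Entropy repairs an unlucky layer much faster than it erodes a completed one, so a lost gamble can be repeated. In part (b), the critic explores by itself, with the rewards untouched and the gradient estimate unbiased. By Theorem 4.2, constant success probability in polynomially many episodes requires $\kappa=\Omega(H/\log^2H)$. The baseline size in (b) is thus optimal up to logarithmic factors.

**Scope.** Theorem 4.2 does not cover bootstrapped returns, regularizers, RMSProp, or policies that share parameters across states. It therefore does not apply to the full IMPALA implementation in [1]. The constructions use designed variances and baselines, and make no claim about the particular variance formula of *Litee*.

## 5 CONCLUSION

For unregularized tabular softmax policy gradient on the two-action lock, symmetric reward noise of polynomial size can reduce the exploration time from $2^H$ to $\exp(\Theta(H\log\log H/\log H))$, and no further. A small entropy term or a large baseline makes polynomial time possible. We leave open whether noise drawn independently across steps can attain the subexponential rate without entropy.

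# A PROOF

## A.1 THE LOWER BOUND

Put $\rho=\varepsilon/6$ and $L=\log(MH^2)$, so that $K=(1+\kappa)L\ge2\log H$. Choosing $H_0$ large makes $K$ as large as needed in terms of $\rho$, uniformly in $M$ and $\kappa$. Define

$$\Lambda=(1+3\rho)K,\qquad z_*=(1-\rho)\log\log K,\qquad \frac1{w(z)}=\frac1{\ell(z)}+\frac1{\rho K}.$$

Thus $w\le\min(\ell,\rho K)$. For $z\ge-13K$, let

$$I(z)=\rho\log K+\int_{-13K}^z\frac{dt}{w(t)},\qquad g(z)=\frac{\mathbb 1[z<z_*]}{\Lambda I(z)},\qquad f(z)=\int_z^\infty g(t)\,dt.$$

Set $f=+\infty$ below $-13K$. The potential is

$$F(\boldsymbol z)=\exp\Big(-\sum_hf(z_h)\Big)\in[0,1].$$

Since $g$ is nonincreasing, $f$ is convex with subgradient $-g$. On $(-13K,z_*)$ it satisfies

$$f''=\Lambda g^2/w. \tag{6}$$

Call an episode *lucky* if the layers it passes have total cost greater than $L$. Given the past, this has probability at most $e^{-L}$, because the episode must pass the shortest prefix of cost greater than $L$.

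*Proof of Theorem 4.2.* Stop after $M$ episodes, or as soon as one of the following occurs:

1. an episode is lucky;
2. $F(\boldsymbol z)\ge1-\rho$;
3. some $z_h<-13L$.

Let $Z=1$ if the process stops with a lucky episode, and let $Z$ be the final value of $F$ otherwise. Summing Lemma B.4 over the episodes gives

$$\mathbb EZ\le F(\boldsymbol0)+M(H+1)e^{-L}\le e^{-Hf(0)}+2/H.$$

By Markov's inequality, a stop of type 1 or 2 has probability at most $(e^{-Hf(0)}+2/H)/(1-\rho)$.

By Lemma B.4, any opening up to the stopping time is lucky. The only remaining way to open the lock is after a stop of type 3, which has probability at most $1/H$ by Lemma B.5. Hence

$$P_M\le(1+\varepsilon)e^{-Hf(0)}+4/H.$$

Lemma B.2(a) now gives Equation 4. $\square$

## A.2 THE MATCHING CONSTRUCTION

Two conventions apply here and in Section A.3.

- We delete the true reward from the update. This does not change the process until the first opening.
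- We condition each Gaussian draw on a stated symmetric interval. For large $H$, it keeps mean zero and at least half its variance. The two processes can be coupled so that the probability they differ is at most the tail probability of one draw times the expected number of draws in the conditioned process.

With the notation of Equation 3, define for arguments above $-D$

$$\Lambda_0=L_0-D-2,\qquad \tilde g=\frac1{\Lambda_0J},\qquad \tilde f(z)=\int_z^\infty\tilde g(t)\,dt,\qquad \tilde F(\boldsymbol z)=\exp\Big(-\sum_h\tilde f(z_h)\Big).$$

Then $\tilde f''=\Lambda_0\tilde g^2/\ell$. Also $\Lambda_0\sim L_0\sim cH\log\log H/\log H$, so $D\le L_0\le H$ for large $H$.

*Proof of Theorem 4.3.* By Lemma B.6, each $\xi_h$ has conditional standard deviation at most $8H^3\cdot H^{-6}\le1$. Given the trajectory, $\boldsymbol Y$ is a centered Gaussian vector. Hence the rule is $0$-fair.

Condition each draw on $|\zeta|\le H^{-5}$, which excludes probability at most $2e^{-H^2/2}$. Stop when the test in Line 1 first holds.

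*Duration.* By Lemma B.6, a kick moves each coordinate by at most $2H^{-3}$. All coordinates therefore stay in $[\frac12-D,\log H+1]$, and $\|\boldsymbol z\|_2^2\le H^3$. The set $S$ is nonempty by Lemma B.7, and $v\ge1/4$ on it. So each kick increases $\|\boldsymbol z\|_2^2$ by at least $H^{-12}/32$ in expectation. The expected number of kicks is thus at most $32H^{15}$, and the coupling error is $o(1)$.

Before stopping, each episode produces a kick with probability at least $e^{-L_0}$. The expected number of episodes until stopping is therefore at most $32H^{15}e^{L_0}=32M/H$.

*Outcome.* By Lemma B.7, $\tilde F$ is a submartingale with values in $[0,1]$. If the process stops with some $z_h<1-D$, then $\tilde F\le e^{-\tilde f(1-D)}$. Optional stopping and Lemma B.8 show that it stops with total cost at most $L_0$ with probability at least

$$e^{-H\tilde f(0)}-e^{-\tilde f(1-D)}\ge e^{-1/c}-o(1).$$

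In that case, the expected number of further episodes until an opening is at most $e^{L_0}=o(M)$. Markov's inequality, applied to both waiting times, gives $P_M\ge e^{-1/c}-o(1)$.

Finally, for $\kappa=0$ and this $M$, we have $H\log\log K/(K\log K)\to1/c$. Theorem 4.2, with $\varepsilon$ arbitrarily small, gives the other direction of Equation 5. $\square$

## A.3 THE RATCHETS

In both ratchets, layers beyond the current stage keep logit zero. While all completed layers have $z_h\ge\bar z-1$, each has $q(z_h)\le eH^{-2}$. An episode then passes all of them with probability at least $1-e/H\ge1/2$.

*Proof of Theorem 4.4(a).* Condition each draw on $|\xi_k|\le1$, which excludes probability at most $2e^{-(\log H)^2/2}$. Stop at the first opening, or at a *breakdown*, meaning that a completed layer falls below $\bar z-1$.

During stage $k$, the logit $z=z_k$ stays in $[-2,\bar z+1]$ and changes only at visits to layer $k$. We track $(z+3)^2$.

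- At a noisy visit, $z\in[-1,\bar z)$. The noise contributes variance $p(z)q(z)\mathbb E\xi_k^2$. For large $H$, the expected increase of $(z+3)^2$ is at least
$$p(z)q(z)\Big(\frac1{2\log^2H}-2\tau\bar z(\bar z+3)\Big)\ge\frac1{16H^2\log^2H}.$$
- At a quiet visit, $z\in[-2,-1)$. Entropy raises $z$ by at least $\tau/10$, so $(z+3)^2$ rises by at least $\tau/5$.

Since $(z+3)^2=O(\log^2H)$, a stage has $O(H^2\log^4H)$ noisy visits and $O(\tau^{-1}\log^2H)$ quiet visits in expectation. In particular, the coupling error is $o(1)$. Because $\tau\le H^{-2}$, the expected number of episodes until stopping is $O(\tau^{-1}H\log^4H)$. With probability $1-o(1)$, the process therefore stops within $H^{3/2}/\tau$ episodes and $H^{7/2}$ noisy visits.

It remains to exclude a breakdown within these limits. Entropy lowers a completed logit by a total of at most

$$H^{3/2}\sup_{z\ge\bar z-1}ze^{-z}=o(1).$$

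Noise reaches that logit only in episodes that pass its layer. Indexed by noisy visits, its contribution is a martingale with at most $H^{7/2}$ increments, each bounded by $eH^{-2}$. By the maximal Azuma–Hoeffding inequality, this martingale reaches $-1/2$ with probability at most $\exp(-\sqrt H/(8e^2))$. A union bound over the layers finishes the proof. $\square$

*Proof of Theorem 4.4(b).* During stage $k$, only $z=z_k$ changes. At a visit with baseline $b$, it moves by $-bq(z)$ with probability $p(z)$ and by $bp(z)$ otherwise. It is thus a martingale started at zero, with conditional variance $b^2p(z)q(z)$ per visit.

Declare *failure*, and stop, if the correct action is played while $b=\kappa$. Every other move has size at most 1, because $\kappa p(z)\le1$ when $z\le-\log\kappa$. Until the stage ends or fails, we therefore have

$$-\bar z\le-\log\kappa-1\le z<\bar z.$$

Failure sends $z$ into $[-2\kappa,-\kappa/2]$.

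The variance per visit is at least $1/(4H^2)$, and $z^2\le4\kappa^2$ throughout. A stage thus takes at most $16\kappa^2H^2$ visits in expectation. Optional stopping gives

$$0\le\bar z+1-\frac\kappa2\,\mathbb P(\text{the stage fails}).$$

Some stage fails with probability at most $2H(\bar z+1)/\kappa=o(1)$. The expected number of episodes until opening or failure is at most $32\kappa^2H^3+2=o(H^6)$. Markov's inequality completes the proof. $\square$

# B LEMMAS

**Lemma B.1.** *The function $\ell$ is decreasing, both $\ell$ and $\log\ell$ are 1-Lipschitz, and $1/\ell$ is convex. Moreover,*

$$q\le\ell\le e^{-z},\qquad \frac1\ell\le1+e^z,\qquad pq\ge\frac{e^{-|z|}}4,\qquad x\le\ell(-x)\le x+1\quad(x\ge0).$$

*Proof.* The displayed inequalities follow from $\ell=-\log(1-q)=\log(1+e^{-z})$ and $pq=1/(2+e^z+e^{-z})$. Since $\ell'=-q$, monotonicity and the Lipschitz claims follow. Finally,

$$\ell\ell''=\ell pq\le e^{-z}pq=q^2=(\ell')^2.$$

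So $\log\ell$ is concave, and $1/\ell=e^{-\log\ell}$ is convex. $\square$

## B.1 LEMMAS FOR THE LOWER BOUND

We use the notation of Section A.1 and take $H_0$ sufficiently large.

**Lemma B.2.** *(a) $f(0)\ge(1-6\rho)\dfrac{\log\log K}{K\log K}$.*

*(b) For all $z\ge-13K$, we have $f(z)\le\nu w(z)/K$, where $\nu\to0$ as $K\to\infty$ with $\rho$ fixed.*

*Proof.* Note that $e^{z_*}=o(\log K)$. Splitting the integral of $1/\ell$ at $-1$ gives

$$I(z_*)\le\rho\log K+\log(13K)+(z_*+1+e^{z_*})+14/\rho\le(1+2\rho)\log K.$$

Part (a) follows from $f(0)\ge z_*/(\Lambda I(z_*))$.

For (b), we may assume $z<z_*$. Then $f(z)\le(z_*-z)/(\rho K\log K)$. By Lemma B.1,

$$\frac{z_*-z}{\ell(z)}\le\begin{cases}z_*+1,&z\le-1,\\ (z_*-z)(1+e^z)\le z_*+1+e^{z_*},&z>-1.\end{cases}$$

Also $(z_*-z)/(\rho K)\le14/\rho$. We can therefore take

$$\nu=\frac{z_*+1+e^{z_*}+14/\rho}{\rho\log K}.\qquad\square$$

The next lemma is the main step. It applies to symmetric jumps of any size.

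**Lemma B.3.** *Let $\boldsymbol y\in[-13K,\infty)^H$ and $S\subseteq[H]$ satisfy $\sum_{h\in S}w(y_h)\le(1+\rho)K$. For every vector $\boldsymbol\Delta$ supported on $S$,*

$$F(\boldsymbol y+\boldsymbol\Delta)+F(\boldsymbol y-\boldsymbol\Delta)\le2F(\boldsymbol y).$$

*Proof.* First consider one coordinate $y$ and a number $\delta\ge0$. Put $a=f(y)-f(y+\delta)$ and $b=f(y-\delta)-f(y)$, which are both nonnegative. We claim that

$$b-a\ge\Lambda a^2/w(y). \tag{7}$$

If $y\ge z_*$, then $a=0$ and the claim holds. Otherwise we may assume $\delta\le z_*-y$, since reducing $\delta$ to that value preserves $a$ and does not increase $b$. We may also assume $y-\delta\ge-13K$, since otherwise $b=\infty$.

Equation 6, the inequality $g(y-t)\ge g(y+t)$ and the convexity of $1/w$ give

$$b-a=\int_0^\delta(\delta-t)\big[f''(y+t)+f''(y-t)\big]dt\ge\frac{2\Lambda}{w(y)}\int_0^\delta(\delta-t)g(y+t)^2dt.$$

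Since $g$ is nonincreasing,

$$a^2=2\int_0^\delta g(y+t)\int_t^\delta g(y+s)\,ds\,dt\le2\int_0^\delta(\delta-t)g(y+t)^2dt.$$

This proves Equation 7.

Now define $a_h,b_h$ using $y=y_h$ and $\delta=|\Delta_h|$, and let

$$U_\pm=\log\frac{F(\boldsymbol y\pm\boldsymbol\Delta)}{F(\boldsymbol y)}.$$

If neither is positive, the lemma holds. By symmetry, suppose $U=U_+>0$. Lemma B.2(b) gives

$$U\le\sum_{h\in S}a_h\le\sum_{h\in S}f(y_h)\le2\nu.$$

By Equation 7 and Cauchy–Schwarz,

$$U_++U_-=-\sum_{h\in S}(b_h-a_h)\le-\frac{\Lambda\big(\sum_{h\in S}a_h\big)^2}{(1+\rho)K}\le-(1+\rho)U^2.$$

Therefore

$$e^{U_+}+e^{U_-}\le e^U+e^{-U-(1+\rho)U^2}=2-\rho U^2+O(U^3).$$

This is at most 2 once $\nu$ is small enough in terms of $\rho$. $\square$

**Lemma B.4.** *Suppose an episode starts with $\min_hz_h\ge-13L$ and $F(\boldsymbol z)<1-\rho$. Then it can open the lock only by being lucky. Let $Z'=1$ if it is lucky, and let $Z'$ be the updated value of $F$ otherwise. Given the past,*

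$$\mathbb EZ'\le F(\boldsymbol z)+(H+1)e^{-L}.$$

*Proof.* If the whole lock had cost at most $L$, Lemma B.2(b) would give $F(\boldsymbol z)\ge e^{-\nu}\ge1-\rho$. This proves the first assertion.

Put $x_h=X_h\psi_h$. Consider an episode that is not lucky, and let $k$ be the layer where it plays incorrectly. Its update is supported on $[k]$, and every $R_h$ is zero.

For $h<k$, we have $|x_h|\le\kappa q(z_h)\le\kappa\ell(z_h)$. Since $\ell$ is 1-Lipschitz, for every $s\in[0,1]$,

$$\sum_{h\le k}w(z_h+sx_h)\le(1+\kappa)\sum_{h<k}\ell(z_h)+\rho K\le(1+\rho)K.$$

All coordinates of $\boldsymbol z+s\boldsymbol x$ are at least $-13L-\kappa\ge-13K$. So Lemma B.3 applies with $S=[k]$ at every point of this segment. We use it twice.

First, apply it at $s=1$. By the symmetry of $\boldsymbol Y$, the expected updated potential, given the trajectory and $\boldsymbol X$, is at most $F(\boldsymbol z+\boldsymbol x)$.

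Second, the continuous function $\varphi(s)=F(\boldsymbol z+s\boldsymbol x)$ is midpoint concave on $[0,1]$, and hence concave. Convexity of $f$ gives

$$\varphi(s)\le F(\boldsymbol z)\exp\Big(s\sum_hg(z_h)x_h\Big),$$

with equality at $s=0$. Comparing right derivatives at zero and using concavity yields

$$F(\boldsymbol z+\boldsymbol x)\le F(\boldsymbol z)+\Gamma,\qquad \Gamma:=F(\boldsymbol z)\sum_hg(z_h)x_h.$$

The variable $\Gamma$ is defined for every episode, lucky or not, and has mean zero by Definition 3.1. Also $|\Gamma|\le H$, because $g\le1/K$ and $|x_h|\le\kappa\le K$. Therefore

$$\mathbb EZ'\le\mathbb E\big[(F(\boldsymbol z)+\Gamma)\mathbb 1[\text{not lucky}]\big]+\mathbb P(\text{lucky})\le F(\boldsymbol z)+(H+1)e^{-L}.\qquad\square$$

**Lemma B.5.** *The probability that some logit falls below $-13L$ and the lock is later opened, all within $M$ episodes, is at most $1/H$.*

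*Proof.* Let $\Sigma$ be the sum of $|X_h|+|Y_h|$ over all layers and episodes. Then $\mathbb E\Sigma\le2(MH)^{11}\le2e^{11L}$, so $\mathbb P(\Sigma>e^{12L})\le2e^{-L}$.

Let $h$ be the first layer whose logit falls below $-13L$, breaking ties by index. Until its correct action is next played, no episode opens the lock, and each update changes $z_h$ by at most $(|X_h|+|Y_h|)e^{z_h}$. If $\Sigma\le e^{12L}$, induction shows that $z_h\le1-13L$ throughout this period, since $e^{1-13L}\Sigma\le1$.

The probability of playing that correct action while $z_h\le1-13L$, in any of the remaining episodes, is at most $Me^{1-13L}$. Finally, $2e^{-L}+Me^{1-13L}\le1/H$. $\square$

## B.2 LEMMAS FOR THE MATCHING CONSTRUCTION

We use the notation of Section A.2 and take $H$ sufficiently large in terms of $c$.

**Lemma B.6.** *For $z\ge\frac12-D$,*

$$v\ge\tfrac14,\qquad |(\log\tilde g)'|\le4,\qquad |(\log\tilde f'')'|\le9.$$

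*For $1-D\le z\le\log H$, we also have $v\le2H^2$ and $v/q\le4H^3$.*

*Proof.* By Lemma B.1,

$$J(z)\ge\frac1{2\ell(z-1/2)}\ge\frac{e^{-1/2}}{2\ell(z)},$$

so $v\ge1/4$. The derivative bounds follow from $(\log\tilde g)'=-1/v$ and $\tilde f''=\Lambda_0\tilde g^2/\ell$.

On the second range, $\ell\le D\le H$ and $1/q\le2H$. Also $J\le\log D+\log H+1+H\le2H$. Multiplying these bounds gives the remaining claims. $\square$

**Lemma B.7.** *At every kick, $W:=\sum_{h\in S}\ell(z_h)/\Lambda_0\ge1+1/H$. A kick conditioned on $|\zeta|\le H^{-5}$ does not decrease the expectation of $\tilde F$.*

*Proof.* The test in Line 1 has failed, so $j<H$ and $\ell(z_{j+1})\le D$. By maximality of $j$, the first $j$ layers cost more than $L_0-D$. Those outside $S$ cost at most $1/H$ each. Thus $S$ costs at least $L_0-D-1=\Lambda_0+1$, which proves the first claim.

Let $u_h=v(z_h)\mathbb 1[h\in S]$ and $\varphi(s)=\tilde F(\boldsymbol z+s\boldsymbol u)$. Then

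$$\frac{\varphi''(s)}{\varphi(s)}=\Big(\sum_hu_h\tilde g(z_h+su_h)\Big)^2-\sum_hu_h^2\tilde f''(z_h+su_h).$$

The choice of $v$ gives $v\tilde g=v^2\tilde f''=\ell/\Lambda_0$, so both sums equal $W$ at $s=0$. For $|s|\le H^{-5}$, each coordinate moves by at most $2H^{-3}$. Lemma B.6 then yields

$$\frac{\varphi''(s)}{\varphi(s)}\ge W^2e^{-16H^{-3}}-We^{18H^{-3}}\ge0.$$

Jensen's inequality gives $\mathbb E\varphi(\zeta)\ge\varphi(0)$. $\square$

**Lemma B.8.** *As $H\to\infty$, we have $H\tilde f(0)\le1/c+o(1)$ and $\tilde f(1-D)\to\infty$.*

*Proof.* Let $u=\log(D+1)$, so that $u\sim\log H$. Lemma B.1 gives $J(0)\ge u$, and $J(t)\ge u-1+e^t$ for $t\ge0$. Hence

$$H\tilde f(0)\le\frac H{\Lambda_0}\int_0^\infty\frac{dt}{u-1+e^t}=\frac{H\log u}{\Lambda_0(u-1)}\longrightarrow\frac1c.$$

For $-D\le t\le-D/2$, we have $\ell(t)\ge D/2$, and so $J(t)\le2(t+D)/D$. Therefore

$$\tilde f(1-D)\ge\frac D{2\Lambda_0}\int_{1-D}^{-D/2}\frac{dt}{t+D}=\frac D{2\Lambda_0}\log\frac D2\sim\frac12\sqrt{\log L_0}\longrightarrow\infty.\qquad\square$$
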